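# Staleness and Quantization Multiply in Securely Buffered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Quantized Asynchronous Federated Learning (QAFeL) combines stale updates, quantized messages, and a buffer intended to support secure aggregation. Its analysis finds that staleness and quantization barely interact. That analysis adds decoded updates, whereas a secure sum that keeps the bandwidth savings adds encoded ones. We show that this difference makes the two effects multiply. Suppose clients send $\delta d$ linear measurements of a $d$-dimensional gradient, with staleness below $\tau$. If the server sees only the sum of each buffer, the staleness term in the minimax round complexity of non-convex optimization grows from $\Theta(\tau/\varepsilon)$ to $\Theta(\tau/(\delta\varepsilon))$, until it cancels the speedup from buffering. We also characterize buffers that reweight, discard, or separate messages. The bounds are tight up to one logarithm of the buffer size, and they hold for all randomized servers and adaptive sketches. For very large buffers, a polynomial penalty persists under arbitrary finite-bit encoders.

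## I. Introduction

Large federated learning (FL) systems must cope with slow clients, narrow uplinks, and sensitive updates. The usual remedies are asynchrony, quantization, and secure aggregation. Ortega and Jafarkhani [1] bring them together in QAFeL, which adds bidirectional quantization to FedBuff [2]. They highlight that the buffer is compatible with secure aggregation, and that the cross-term between staleness and quantization is small.

Their theorem treats unbiased client quantizers with relative variance below one, which cost at most a factor of two. We ask whether both properties survive stronger compression.

The difficulty is that a client encodes its update before knowing which buffer it will join. If all clients in flight use one sketch, successive buffers report on the same few directions. If they use different sketches, their messages interfere in the sum. We prove that no design does substantially better than these two options.

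### A. Related work

*1) Secure aggregation and compression:* Secure aggregation [3] reveals only a sum of messages, which favors linear compression [5]–[7]. Chen et al. [5] determine its communication cost for one round of private mean estimation. So et al. [4] observe that cryptographic masks from different rounds do not cancel in an asynchronous buffer, and they redesign the masks. Their clients send every coordinate, so they need not align sketches.

*2) Lower bounds with compression:* Delays and compression often affect only higher-order terms [1], [8]. The closest lower bounds are those of Huang et al. [9], Tyurin et al. [10], and Tyurin [11]. In particular, [10] gives the optimal time complexity of asynchronous compressed SGD. These works consider zero-respecting methods and a fixed random sparsifier, and their server receives each message separately.

*3) Techniques:* Our objective modifies the randomly rotated chain of Carmon et al. [12]. The modification makes each link require constant correlation with a new direction. Xia and Yuan [13] obtain a comparable factor $d$ for function-value oracles. Our estimation lemma is of van Trees type, and the idea of bounding Fisher information by message length follows Barnes et al. [14].

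### B. Contributions

**Table I. Comparison with earlier work.**

| Work | Asynchronous | Sums encoded messages | Lower bound |
|---|---|---|---|
| [1] | yes | no | none |
| [4] | yes | yes, full dimension | none |
| [5] | no | yes | mean estimation |
| [9] | no | no | zero-respecting methods |
| [10], [11] | yes | no | zero-respecting methods |
| This work | yes | yes | all randomized servers |

1. We determine the round complexity of a summing buffer with linear sketches. It contains the product of staleness and compression ratio.
2. We determine how much a more capable buffer helps. Arbitrary reweighting reduces the penalty to its square root.
3. We extend the square-root lower bound to nonlinear encoders and buffers, when the buffer is very large.

Section II describes the model and Section III gives the bounds. Section IV discusses them and Section V concludes. The appendices contain the lemmas and the matching algorithms.

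## II. System model

### A. Asynchronous protocol

In round $t$, the server chooses a point $\hat x^t\in\mathbb R^d$, which plays the role of QAFeL's hidden state. It also chooses an encoder for each client that starts in this round. Both choices may be randomized and may depend on everything the server has seen. Each such client computes one stochastic gradient $g_k$ at $\hat x^t$, uploads its encoding, and keeps no state.

The buffer then collects messages from a set $\mathcal S_t$ of $K$ clients that started in rounds $t-\tau+1,\dots,t$. Thus $\tau-1$ is the maximum staleness. The server learns $\mathcal S_t$ and receives an output $Y_t$, and the buffer is emptied. The schedule is unknown in advance and is independent of the noise and of the server's randomness.

The lower bounds allow an unlimited downlink.

### B. Quantizer and buffer model

Let $m\le d$ be the message length and $\delta=m/d$. We study three classes.

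- **Sum.** Client $k$ sends $S_kg_k$ with $S_k\in\mathbb R^{m\times d}$, and $Y_t=\sum_{k\in\mathcal S_t}S_kg_k$.
- **Linear of width $M$**, where $1\le M\le K$. The messages are the same, and $Y_t=\sum_{k\in\mathcal S_t}W_{t,k}S_kg_k\in\mathbb R^{Mm}$. The server chooses the matrices $W_{t,k}$ after learning $\mathcal S_t$.
- **Bit.** Encoders are arbitrary measurable maps into $\{0,1\}^m$. The output is any $m$-bit function of the $K$ messages, chosen after learning $\mathcal S_t$.

Width one includes staleness weights and dropped updates. Width $K$ lets the server decode each message, as in the analysis of [1]. The bit class includes addition in any group of order at most $2^m$.

## III. Complexity analysis

### A. Problem formulation

**Assumption III.1.** The objective $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le F^*$.

**Assumption III.2.** A gradient computed at $x$ uses fresh randomness, has mean $\nabla f(x)$, and has variance at most $\sigma^2$.

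The *round complexity* $T^*$ of a class is the least $T$ for which some protocol outputs, after $T$ rounds, a point with $\mathbb E\|\nabla f(x)\|^2\le\varepsilon$. The protocol must succeed for every admissible objective, noise, and schedule. Write

$$\Lambda=\frac{LF^*}{\varepsilon},\qquad \nu=\frac{\sigma^2}{K\varepsilon},\qquad \ell=\ln(eK).$$

We assume $\Lambda,\nu\ge1$. The symbols $c,C$ denote positive absolute constants that may change between occurrences. The *cross-term* of each class is

$$X=\begin{cases}\min\{\tau,\ K\nu/\ell\}&\text{sum},\\ \min\{\sqrt{\tau\nu/M},\ K\nu/(M\ell)\}&\text{linear of width }M,\\ \sqrt{\tau\nu}&\text{bit}.\end{cases}\tag{1}$$

### B. Lower and upper bounds

**Theorem III.3.** Suppose $\Lambda\ge C$, $d\ge C\Lambda^5$, and $m\ge\max\{\tau,\nu\}$. For the bit class, suppose also that $K\ge d\tau^{3/2}$. Then

$$T^*\ge c\,\Lambda\Big(\tau+\frac{\nu+X}{\delta}\Big).$$

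This holds even for identical clients with additive Gaussian noise.

*Proof.* Fix $Z\in\{\nu,X\}$, and note that $Z\le m$. It suffices to prove $T^*\ge c\Lambda(\tau+Z/\delta)$.

*Step 1: The schedule.* Divide time into epochs of $h=\lceil\tau/2\rceil$ rounds. Each epoch has a cohort of new clients, arranged in $K$ lanes of $h$ clients. One client per lane starts in each of the $h$ rounds ending with the epoch's first round. The first cohort starts entirely in round one.

During the epoch, each lane delivers one message per round, in an independent uniformly random order. The staleness is at most $2h-2\le\tau-1$. A cohort uses at most $h$ points, and its points and encoders are fixed before its first delivery. Given these, each buffer of the epoch consists of $K$ independent draws, one from each lane.

*Step 2: The instance.* Draw $u_1,u_2,\dots$ independently from $\mathcal N(0,I/d)$. Lemma A.1 provides a constant $C_1$ and functions $H_i$ that depend on $u_1,\dots,u_i$. Set $n=\lfloor\Lambda/(36C_1^2)\rfloor\ge3$, $G=6\sqrt\varepsilon$, and

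$$f(x)=\frac{C_1G^2}{L}\,H_n\Big(\frac{Lx}{C_1G}\Big).$$

If $u_1,\dots,u_n$ are *good*, as defined in Appendix A, then $f$ satisfies Assumption III.1. From now on we use the rescaled variable. A client at $x$ obtains $G\nabla H_n(x)$ plus $\mathcal N(0,\sigma^2I/d)$ noise.

*Step 3: An ideal run.* In the ideal run, each epoch has a *level* $i$, and its cohort uses $H_i$ in place of $H_n$. The first level is one. At the start of each later epoch, the level rises from $i$ to $i+1$ if either

- level $i$ has lasted $R=\max\{1,\lfloor c_0Z/(\delta h)\rfloor\}$ epochs, or
- a point of the new cohort *hits* $u_i$, as defined in Appendix A.

Here $c_0\le1$ is a small constant. Let $R_i\in[1,R]$ be the duration of level $i$. Directions beyond the current level remain independent of the history.

*Step 4: Levels are rarely cut short.* Condition on the history before level $i$, including $u_1,\dots,u_{i-1}$. Put $\theta=\sqrt d\,u_i\sim\mathcal N(0,I)$. We view the level as an experiment on $\theta$.

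At the start of each epoch, measure $\langle\theta,x\rangle$ and $\langle\theta,x'\rangle$ for every point $x$ of the cohort, with $x'$ as in (3). Stop if a hit ends the level. Otherwise, by Lemma A.1(i), each gradient equals, after a known shift and scaling,

$$\xi_k=\sqrt\gamma\,a_k\theta+\zeta_k,\qquad \zeta_k\sim\mathcal N(0,I),\qquad \gamma=\frac{36C_1^2}{K\nu},\tag{2}$$

with a known $a_k\in[-1,1]$. Next, measure $\theta$ along a basis of the subspace $V$ that Lemma A.3 assigns to the lanes. Finally, draw the delivery orders and observe the $h$ buffer outputs.

By Lemma A.3, $\mathbb E\|\theta\|\le\sqrt d$, and $Z\le m$, each epoch contributes at most $Chm/Z$ to the bound in Lemma A.2. The transcript $\mathcal T$ of at most $R$ epochs therefore satisfies

$$\mathbb E\,\|\mathbb E[u_i\mid\mathcal T]\|^2\le CRh\delta/Z.$$

If $R_i<R$, the transcript contains a hit. Then $\langle\mathbb E[u_i\mid\mathcal T],x'\rangle\ge1/4$ with $\|x'\|\le6$. For small $c_0$, Markov's inequality gives $\Pr(R_i<R)\le1/8$. When $R=1$, this probability is zero.

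*Step 5: Conclusion.* Let $T=\lfloor(n-1)R/2\rfloor h$. Then $c\Lambda(\tau+Z/\delta)\le T\le nd$. By Markov's inequality applied to $\sum_{i<n}(R-R_i)$, the first $T$ rounds use only levels below $n$ with probability at least $3/4$.

Take $z_j$ and $\eta=\eta_0n^{-3/2}$ from Appendix A. A point chosen before level $j$ is used has $z_j\ge0$ with probability at most $e^{-\eta^2d/2}$. Including the output, there are at most $(T+1)n$ such pairs with $j\le n$. Also, the Gram matrix of $u_1,\dots,u_n$ has expected squared Frobenius distance $n(n+1)/d$ from $I$. Since $d\ge C\Lambda^5$, with probability at least $3/4$ the directions are good and all these $z_j$ are negative.

When both events hold, Lemma A.1(iv) shows inductively that the ideal and real runs coincide. Indeed, a cohort at level $i$ has $z_j<0$ for $i<j\le n$. It also has $z_i<0$ if the level is new, and no hit otherwise. The output has $z_n<0$, so Lemma A.1(iii) gives $\|\nabla f\|^2\ge G^2/9=4\varepsilon$.

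This happens with probability at least $1/2$. By averaging, some fixed good directions and some fixed schedule give $\mathbb E\|\nabla f\|^2\ge2\varepsilon$. Shorter protocols can be padded to $T$ rounds. ∎

**Theorem III.4.** For the sum and linear classes, let $X^+$ be (1) with $\ell$ replaced by one. Then

$$T^*\le C\Lambda\Big(\tau+\frac{\nu+X^+}{\delta}\Big).$$

If the model is broadcast through QAFeL's hidden state, using a quantizer with $\mathbb E\|Q_s(v)-v\|^2\le(1-\delta_s)\|v\|^2$, then $C\Lambda/\delta_s$ further rounds suffice.

The proof is in Appendix B. Combining the theorems gives the following.

**Corollary III.5.** Under the conditions of Theorem III.3, suppose $\tau\le\sigma^2/(\varepsilon\ell)$. Up to constant factors,

$$T^*\asymp\underbrace{\frac{LF^*\sigma^2}{\delta K\varepsilon^2}}_{\text{main term}}+\underbrace{\frac{LF^*}{\varepsilon}\cdot\begin{cases}\tau&\text{width }K,\\ \tau/\delta&\text{sum}.\end{cases}}_{\text{staleness term}}$$

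The bounds have several consequences.

- The penalty needs all three ingredients. It disappears if $\tau=1$, if $\delta=1$, or if the server sees individual messages.
- For $\tau\ge\sigma^2/\varepsilon$, a summing buffer needs $\Omega(LF^*\sigma^2/(\delta\varepsilon^2\ell))$ rounds. The factor-$K$ speedup shrinks to at most a logarithm.
- Before the caps in (1) are reached, summing multiplies the main term by $1+\tau/\nu$. Optimal reweighting reduces this factor to $\sqrt{1+\tau/\nu}$ and no further.
- Server quantization costs only an additive term.

## IV. Results and discussion

### A. Wall-clock time

Suppose uploads dominate the running time, an upload takes time proportional to $m$, and order $\tau$ rounds elapse during one upload. The total time is then proportional to $T^*m/\tau$. In the regime of Corollary III.5, it is of order

$$\Lambda d\,(\delta+\nu/\tau)\ \text{ for width }K,\qquad \Lambda d\,(1+\nu/\tau)\ \text{ for the sum}.$$

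The second expression does not depend on $\delta$. With a summing buffer, sketching therefore saves no worst-case time in this regime, although the server receives order $\tau$ sums per upload period.

### B. Removing the penalty

Width $\lceil1/\delta\rceil$ removes the penalty. At this width, Scheme 1 in Appendix B uses only one total per coordinate block and stage. Each total has at least $100K\nu$ contributors in expectation. It therefore suffices to fill $\lceil1/\delta\rceil$ secure buffers in parallel and route messages by sketch. The limitation lies in having a single buffer filled in order of arrival.

### C. Scope

The hard instances satisfy the assumptions of [1] with one local step and no heterogeneity. They do not contradict [1], since the cross-term is still of lower order as $\varepsilon\to0$ with everything else fixed.

The lower bounds are worst-case over schedules and require high dimension. If clients may change encoders just before uploading, $\tau$ counts only the rounds spent uploading. For the bit class, the required buffer size is impractically large, and we prove no matching upper bound. That case shows that nonlinear coding cannot give the width-$K$ guarantee uniformly in the parameters.

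## V. Conclusion

When a single asynchronous buffer adds sketched updates, staleness and compression multiply. Reweighting reduces the loss, and sorting messages into several buffers removes it. The logarithmic gap and the case of nonlinear encoders with moderate buffers remain open.

## Appendix A: Additional derivations

### The objective

Fix smooth functions with the following properties.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
- $\Phi\ge0$ is nondecreasing, is constant on $(-\infty,-3]$ and on $[2,\infty)$, and has $\Phi'\ge1$ on $[-2,1]$.
- $\chi$ is nonincreasing, equals $1$ on $(-\infty,2]$, and equals $0$ on $[3,\infty)$.

Let $\eta=\eta_0n^{-3/2}$ for a small absolute constant $\eta_0$. Put $z_0=1$ and

$$z_j=\langle u_j,x\rangle-\eta\sqrt{1+\|x\|^2},\qquad y_j=\min\{\max\{z_j,0\},2\},\qquad p_j=\Psi(z_{j-1})\Phi(z_j).$$

For each $i$, define

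$$\rho=\|x\|^2-\sum_{j=1}^i(2y_jz_j-y_j^2),\qquad N_j=1+\sum_{l=j-1}^i\Psi(z_l),\qquad H_i=\frac\rho2-\sum_{j=1}^i\chi\Big(\frac{\rho}{N_j}\Big)p_j.$$

The factors $\chi_j=\chi(\rho/N_j)$ switch off the last links of the chain when the residual $\rho$ is large.

The directions $u_1,\dots,u_n$ are *good* if their Gram matrix is within $\eta$ of $I$ in operator norm. A point $x$ *hits* $u_i$ if

$$x'=x-\sum_{j<i}y_ju_j\quad\text{satisfies}\quad\|x'\|\le6\ \text{ and }\ \langle u_i,x'\rangle\ge1/4.\tag{3}$$

**Lemma A.1.** There is an absolute constant $C_1$ with the following properties.

(i) For any directions, $\nabla H_i(x)=v+C_1a\,u_i$ with $|a|\le1$. Both $v$ and $a$ are determined by $x$, $u_1,\dots,u_{i-1}$, and $\langle u_i,x\rangle$.

For good directions:

(ii) $H_n$ is $C_1$-smooth and $H_n(0)-\inf H_n\le C_1n$.

(iii) If $z_n<1$, then $\|\nabla H_n(x)\|\ge1/3$.

(iv) Let $i<n$ and $z_j<0$ for $i<j\le n$. If $z_i<1/2$ or $x$ does not hit $u_i$, then $\nabla H_n(x)=\nabla H_i(x)$.

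*Proof.* (i) Derivatives of $\chi_j$ vanish outside $\mathcal I=\{j:2\le\rho/N_j\le3\}$. If $\mathcal I$ is nonempty, then

$$\rho\ge2,\qquad \rho/3\le N_j\le\rho/2\ \ (j\in\mathcal I),\qquad\sum_{j\in\mathcal I}\Psi(z_{j-1})\le N_{\min\mathcal I}\le\rho/2.\tag{4}$$

Regard $H_i$ as a function of independent variables $(\rho,z)$, and put $b=2\partial_\rho H_i$ and $c_j=-\partial_{z_j}H_i$. Explicitly,

$$b=1+2\sum_{l\in\mathcal I}\frac{|\chi'(\rho/N_l)|p_l}{N_l},\qquad c_j=\sum_l\chi_l\,\partial_{z_j}p_l+\Psi'(z_j)\sum_{l\in\mathcal I,\ l\le j+1}\frac{\rho|\chi'(\rho/N_l)|p_l}{N_l^2}.$$

By (4), $1\le b\le C$ and $0\le c_j\le C$. Moreover, $c_j=0$ when $z_j\ge2$. Part (i) now follows from

$$\nabla H_i=bx-\sum_{j\le i}(by_j+c_j)\Big(u_j-\frac{\eta x}{\sqrt{1+\|x\|^2}}\Big).$$

For the remaining parts, these quantities refer to $H_n$. Let $w=x-\sum_{j\le n}y_ju_j$, so that $\|x\|\le\|w\|+3\sqrt n$. Expanding and using goodness gives

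$$\begin{aligned}\nabla H_n&=bw-\textstyle\sum_jc_ju_j+O(\eta n),\\ \langle u_j,w\rangle&=z_j-y_j+O(\eta\sqrt n(1+\|w\|)),\\ \rho&=\|w\|^2+O(\eta n^{3/2}(1+\|w\|)).\end{aligned}\tag{5}$$

For small $\eta_0$, the last line implies

$$\tfrac34\|w\|^2-\tfrac14\le\rho\le\tfrac54\|w\|^2+\tfrac14.\tag{6}$$

(ii) The gap bound follows from $H_n(0)\le0$ and $H_n\ge-1/8-n\sup\Phi$.

The gradient is locally Lipschitz, so it suffices to bound second derivatives almost everywhere. Let dots denote derivatives along a unit vector. We have $\sum_j\dot z_j^2\le4$ and $|\ddot z_j|\le\eta$. Hence $|\dot\rho|\le2\|w\|+1$ and $|\ddot\rho|,|\ddot N_j|\le C$.

Since $\Psi\ge0$ has bounded second derivative, $\Psi'^2\le C\Psi$. It follows that $|\dot N_j|\le C\sqrt{N_j}$ and

$$|\dot p_j|\le C\sqrt{\Psi(z_{j-1})}\,(|\dot z_{j-1}|+|\dot z_j|),\qquad|\ddot p_j|\le C(\dot z_{j-1}^2+\dot z_j^2+\eta).$$

For $j\in\mathcal I$, (4) and (6) give $|\dot\chi_j|\le C/\sqrt\rho$ and $|\ddot\chi_j|\le C/\rho$. By (4) and Cauchy–Schwarz, each of $\sum\chi_j\ddot p_j$, $\sum\dot\chi_j\dot p_j$, and $\sum\ddot\chi_jp_j$ is bounded by a constant.

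(iii) Note that $c_j(z_j-y_j)\le0$ for every $j$. If $\|w\|\ge1$, then (5) gives

$$\langle\nabla H_n,w\rangle\ge\|w\|^2-C\eta_0(1+\|w\|)\ge\|w\|^2/2.$$

If $\|w\|<1$, then $\rho<2$ and every $\chi_j$ equals one. Let $j$ be the first index with $z_j<1$. By (5), $z_j\ge-2$, so $c_j\ge\Phi'(z_j)\ge1$. Hence $\langle\nabla H_n,u_j\rangle\le-1+C\eta_0\le-1/2$, while $\|u_j\|\le3/2$.

(iv) Near $x$, the two functions differ only by the term $\chi_{i+1}p_{i+1}$, and $N_{i+1}\le2$. This term vanishes near $x$ if $z_i<1/2$ or $\rho>6$. Otherwise (6) gives $\|w\|\le3$. Then $x'=w+y_iu_i$ has norm at most $6$, and $\langle u_i,x'\rangle\ge z_i-2\eta\sqrt n\ge1/4$, so $x$ hits $u_i$. ∎

### Learning one direction

Consider an experiment on $\theta\sim\mathcal N(0,I)$ with a bounded number of steps. Each step is chosen using earlier outcomes and independent randomness, all recorded in the transcript $\mathcal T$. There are two kinds of steps.

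- A *measurement* returns $\langle v,\theta\rangle$ exactly.
- An *observation* returns a function $Y_t$ of $\xi_1,\dots,\xi_K$ as in (2), with fresh noise.

For observation $t$, put $r_t=\sum_ka_k\zeta_k$ and $\bar r_t=\mathbb E[r_t\mid\theta,\text{past},Y_t]$. Let $P_t$ project orthogonally to all previously measured directions.

**Lemma A.2.** If $N$ is the number of measurements, then

$$\mathbb E\|\mathbb E[\theta\mid\mathcal T]\|^2\le2\,\mathbb EN+\gamma\,\mathbb E\sum_t\|P_t\bar r_t\|^2.$$

*Proof.* By Gram–Schmidt, assume that the measured directions are orthonormal. At any step, let $P$ be the current projection. Let $r=\sum_tr_t$ and $\kappa=1+\gamma\sum a_k^2$, both summed over the observations so far.

Let $\mathcal T^+$ be the current transcript together with all the $\xi_k$ so far. Given $\mathcal T^+$, the vector $P\theta$ is Gaussian with mean $\sqrt\gamma P\sum a_k\xi_k/\kappa$ and covariance $P/\kappa$. Therefore

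$$P(\theta-\sqrt\gamma\,r)=\kappa\,(P\theta-\mathbb E[P\theta\mid\mathcal T^+]).$$

Given the current transcript, this vector has mean zero. If the next step measures $v$, then $\langle v,\theta\rangle\langle v,\theta-\sqrt\gamma r\rangle$ has conditional mean one. In both statements we may replace each $r_t$ by $\bar r_t$, because later steps depend on its noise only through $Y_t$.

Now let $P$ be the final projection and $s=\sqrt\gamma\sum_tP_t\bar r_t$. We have $PP_t=P$. For a measured direction $v$, the vector $P_tv$ equals $v$ before the measurement and zero afterwards. The two statements thus give

$$\mathbb E[P\theta\mid\mathcal T]=\mathbb E[Ps\mid\mathcal T],\qquad\mathbb E\|(I-P)\theta\|^2=\mathbb EN+\mathbb E\langle(I-P)\theta,s\rangle.$$

The second identity implies $\mathbb E\|(I-P)\theta\|^2\le2\mathbb EN+\mathbb E\|(I-P)s\|^2$. Adding the two components gives the bound $2\mathbb EN+\mathbb E\|s\|^2$. Finally, the terms of $s$ are martingale differences given $\theta$. ∎

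### One buffer

Fix $\theta$. For each $k\le K$, independently draw a coefficient $a_k\in[-1,1]$ together with an encoder from a finite list. Encode the vectors (2), and let $Y$ be the buffer output. The buffer rule may depend on anything independent of the $\zeta_k$. Let $\bar r$ be the conditional mean of $\sum_ka_k\zeta_k$ given the draws, the rule, and $Y$.

**Lemma A.3.** Assume the conditions of Theorem III.3 and let $Z\in\{\nu,X\}$. There is a subspace $V$, determined by the lists, such that the projection $P$ onto $V^\perp$ satisfies

$$\frac{\dim V}{\tau}+\gamma\,\mathbb E\|P\bar r\|^2\le\frac{Cm}{Z}\Big(1+\frac{\|\theta\|}{\sqrt d}\Big).$$

*Proof.* We use the following consequence of [15, Corollary 3.3 and Lemma 5.8]. For independent matrices $0\preceq G_k\preceq I$, a fixed symmetric $G_0$, and real $s$,

$$\mathbb E\operatorname{tr}\exp\Big(G_0+s\sum_kG_k\Big)\le\operatorname{tr}\exp\Big(G_0+(e^s-1)\sum_k\mathbb EG_k\Big).\tag{7}$$

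*Linear class.* Let $\Pi_k$ project onto the row space of $S_k$. Let $J$ be the covariance of $\bar r$ given the draws and the rule. The output is an affine function of the vectors $\Pi_k\zeta_k$ and has dimension $Mm$. Hence $J\preceq\sum_k\Pi_k$ and $\operatorname{rank}J\le Mm$. In particular, $\operatorname{tr}J\le Km$. This settles $Z=\nu$ with $V=\{0\}$, for the sum class as well.

For $Z=X$, let $V$ be spanned by the eigenvectors of $\sum_k\mathbb E\Pi_k$ with eigenvalue above $\lambda$. Then $\dim V\le Km/\lambda$, and $\Omega=\sum_kP\Pi_kP$ has $\mathbb E\Omega\preceq\lambda I$.

The trace of $PJP$ is at most the sum of the $Mm$ largest eigenvalues of $\Omega$. Since $(x-y)_+\le e^{-y}(e^x-1)$ for $x,y\ge0$, inequality (7) gives

$$\mathbb E\operatorname{tr}(PJP)\le Mmy+e^{-y}\,\mathbb E\operatorname{tr}(e^\Omega-I)\le Mmy+2Km\,e^{2\lambda-y}.$$

Take $y=2\lambda+\ell$ and $\lambda=K\sqrt{\nu/(M\tau)}$. The left side in the lemma is then at most $Cm\big(\sqrt{M/(\tau\nu)}+M\ell/(K\nu)\big)$, as required.

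*Sum class.* Here $J=A^\top(\sum_kS_kS_k^\top)^+A$, where $A=\sum_ka_kS_k$. Put $\Sigma=\sum_kS_kS_k^\top+\alpha I$. As $\alpha\downarrow0$, the matrix $A^\top\Sigma^{-1}A$ increases to $J$. Fix $\alpha>0$ so that their traces differ by at most one for every draw.

The sketches may have very different scales, so we normalize them by a change of basis in the spirit of Lewis [17]. Over positive definite $\Gamma$, maximize

$$2\ell\ln\det\Gamma-\sum_k\mathbb E\ln\det(I+S_k^\top\Gamma S_k)-\alpha\operatorname{tr}\Gamma.$$

A maximizer exists, because the expression tends to $-\infty$ if an eigenvalue tends to zero or infinity. Replace $S_k$ by $\Gamma^{1/2}S_k$ and $\alpha I$ by $\alpha\Gamma$. This leaves $A^\top\Sigma^{-1}A$ unchanged.

With $B_k=(I+S_k^\top S_k)^{-1}$ and $G_k=S_kB_kS_k^\top$, the first-order condition becomes

$$\sum_k\mathbb EG_k+\alpha\Gamma=2\ell I.\tag{8}$$

Also, $0\preceq G_k\preceq I$ and $G_k\preceq S_kS_k^\top$. Split $A=A_0+A_1+A_2$, where

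$$A_0=\sum_k\mathbb E[a_kS_kB_k],\qquad A_1=\sum_ka_kS_kB_k-A_0,\qquad A_2=\sum_ka_kS_k(I-B_k).$$

Let $V$ be the row space of $A_0$. Then $\dim V\le m$ and $A_0P=0$. By independence and (8),

$$\mathbb E\|A_1\|_F^2\le\sum_k\mathbb E\operatorname{tr}G_k\le2\ell m.$$

The block matrix $\Sigma^{-1/2}[S_1\cdots S_K]$ has norm at most one. Therefore $\|\Sigma^{-1/2}A\|^2\le K$, and

$$\mathbb E\|\Sigma^{-1/2}A_2\|_F^2\le\sum_k\mathbb E\|I-B_k\|_F^2\le\sum_k\mathbb E\operatorname{tr}G_k\le2\ell m.$$

Let $q$ count the eigenvalues of $\Sigma$ below one. By (7) and (8),

$$\mathbb Eq\le e\,\mathbb E\operatorname{tr}\exp\Big(-\alpha\Gamma-\sum_kG_k\Big)\le e\,me^{-\ell}=m/K.$$

Treating these $q$ eigenvectors separately gives

$$\|\Sigma^{-1/2}AP\|_F^2\le Kq+2\|A_1\|_F^2+2\|\Sigma^{-1/2}A_2\|_F^2.$$

Thus $\mathbb E\operatorname{tr}(PJP)\le10\ell m$, and the left side in the lemma is at most $m/\tau+Cm\ell/(K\nu)$. For a measurable choice of $V$, use $m$ leading eigenvectors of $\mathbb EJ$, which can only improve the bound.

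*Bit class.* We first record a general fact. Suppose a random vector $U$ satisfies $\ln\mathbb Ee^{\langle v,U\rangle}\le\kappa\|v\|^2/2+\kappa'\|v\|^3$ for all $v$. If $Y$ takes at most $2^m$ values, then

$$\mathbb E\|\mathbb E[U\mid Y]\|^2\le C(\kappa m+\kappa'^{2/3}m^{4/3}).\tag{9}$$

Indeed, on an atom of probability $e^{-y}$, Jensen's inequality gives $\langle v,\mathbb E[U\mid Y]\rangle\le y+\kappa\|v\|^2/2+\kappa'\|v\|^3$. Optimizing over $v$ bounds the conditional mean by $C(\sqrt{\kappa y}+\kappa'^{1/3}y^{2/3})$. Then (9) follows from $\Pr(y>m+s)\le e^{-s}$.

Fix the draws, and let $\mu_k$ be the conditional mean of $\zeta_k$ given message $k$. These vectors are independent and centered, and $\bar r=\mathbb E[\sum_ka_k\mu_k\mid Y]$. Jensen's inequality gives $\ln\mathbb Ee^{\langle v,\mu_k\rangle}\le\|v\|^2/2$. By (9), $\mathbb E\|\mu_k\|^2\le Cm$. This settles $Z=\nu$ with $V=\{0\}$.

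For $Z=X$, let $J_k$ be the covariance that $\mu_k$ would have at $\theta=0$. Then $0\preceq J_k\preceq I$ and $\operatorname{tr}J_k\le Cm$. With $\vartheta=\sqrt\gamma a_k\theta$, we claim that

$$\operatorname{Cov}(\mu_k)\preceq J_k+10\|\vartheta\|I.\tag{10}$$

This is trivial for $\|\vartheta\|>1$. Otherwise, fix a unit vector $v$. Let $\Delta$ be the error of the optimal estimator of $\langle v,\xi_k\rangle$ from the message, designed for $\xi_k\sim\mathcal N(\vartheta,I)$. Then $\mathbb E_\vartheta\Delta^2=1-v^\top\operatorname{Cov}(\mu_k)v$ and $\mathbb E_\vartheta\Delta^4\le48$. Using the same estimator at mean zero and applying Cauchy–Schwarz to the likelihood ratio gives

$$1-v^\top J_kv\le\mathbb E_0\Delta^2\le\mathbb E_\vartheta\Delta^2+\sqrt{48\,(e^{\|\vartheta\|^2}-1)},$$

which proves (10). Next,

$$\ln\mathbb Ee^{\langle v,\mu_k\rangle}\le\tfrac12v^\top\operatorname{Cov}(\mu_k)v+C\|v\|^3.$$

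For $\|v\|\le1$, this follows from Taylor's theorem and Jensen's inequality for the convex function $|x|^3e^{|x|}$. For larger $v$, it follows from the bound $\|v\|^2/2$.

Let $V$ be spanned by the eigenvectors of $\sum_k\mathbb EJ_k$ with eigenvalue above $\lambda$. Then $\dim V\le CKm/\lambda$. By independence,

$$\mathbb E\Big\|P\sum_kJ_kP\Big\|\le\lambda+\Big(\sum_k\mathbb E\|J_k\|_F^2\Big)^{1/2}\le\lambda+C\sqrt{Km}.$$

Apply (9) to $U=P\sum_ka_k\mu_k$ and average over the draws to get

$$\mathbb E\|P\bar r\|^2\le Cm\big(\lambda+\sqrt{Km}+K^{2/3}m^{1/3}+K\sqrt\gamma\,\|\theta\|\big).$$

Take $\lambda=K\sqrt{\nu/\tau}$. The condition $K\ge d\tau^{3/2}$ gives $\sqrt{Kd}\le K^{2/3}d^{1/3}\le\lambda$. Since $\gamma\le C/K$, the last display is at most $Cm\lambda(1+\|\theta\|/\sqrt d)$. Both $\gamma m\lambda$ and $\dim V/\tau$ are at most $Cm/\sqrt{\tau\nu}$. ∎

## Appendix B: Matching algorithms

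*Proof of Theorem III.4.* The protocol runs in stages. As in [16], a stage holds the hidden state at one point $x$ and ignores older gradients. It builds an unbiased estimate $\hat g$ with

$$\mathbb E\|\hat g-\nabla f(x)\|^2\le\frac{\mathcal G}{100K\nu}\le\frac{\|\nabla f(x)\|^2+\varepsilon}{100},\qquad\mathcal G=\|\nabla f(x)\|^2+\sigma^2.\tag{11}$$

Split the coordinates into $D=\lceil1/\delta\rceil$ blocks of size at most $m$. A *phase* applies one encoding rule for $\tau-1+T_0$ rounds and uses only the last $T_0$ buffers. These buffers contain only clients from that phase.

*Scheme 1: Aligned sketches.* Choose an integer $j\ge1$, and put $r=jM$ and $s=\lceil100r\nu\rceil$. Divide the blocks into groups of $r$, padding with empty blocks. Run one phase per group with $T_0=js$.

Each client sends a uniformly random block of the group. The buffer outputs separate sums for $M$ blocks at a time, in cyclic order, so each block is served $s$ times. Multiply each block's total by $r/(sK)$. The estimate is unbiased with variance at most $r\mathcal G/(sK)$, which gives (11). A stage takes $O(\lceil D/r\rceil(\tau+jr\nu))$ rounds.

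For $M=j=1$, the buffer is a plain sum and the cost is $O(D(\tau+\nu))$. For the linear class, replace $M$ by $D$ if $M>D$, and take

$$j=\min\{\lceil\sqrt{\tau/(M\nu)}\rceil,\ \lceil D/M\rceil\}.$$

The cost is $O(\tau+D\nu+D\sqrt{\tau\nu/M})$, and it is $O(\tau+D\nu)$ when $M=D$.

*Scheme 2: Independent sketches.* Let $E_k$ select a uniformly random block, padded with zeros, and let $\epsilon_k$ be an independent random sign. Client $k$ uses $S_k=\epsilon_kE_k$. From a sum $Y$ of $q$ messages, form $\frac Dq\sum_kS_k^\top Y$. This estimate is unbiased.

Averaging over the signs gives

$$\mathbb E_\epsilon\Big\|\sum_kS_k^\top Y\Big\|^2=\Big\|\sum_kE_k^\top E_kg_k\Big\|^2+\sum_{k<l}\|E_k^\top E_lg_l+E_l^\top E_kg_k\|^2\le3q\sum_k\|E_kg_k\|^2.$$

So the estimate has second moment at most $3D\mathcal G$. A buffer of width $M$ splits its messages into $M$ groups and gives $M$ independent estimates. The case $M=1$ is a plain sum. One phase with $T_0=\lceil300DK\nu/M\rceil$ gives (11).

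The better of the two schemes costs $O(\tau+(\nu+X^+)/\delta)$ rounds per stage.

*Model update.* Set the target $x-\hat g/L$. With a quantized downlink, make $\lceil5/\delta_s\rceil$ hidden-state updates toward this target, as in the repeated compression of [9]. The new hidden state is $x^+=x-\tilde g/L$, where $\mathbb E\|\tilde g-\hat g\|^2\le e^{-5}\mathbb E\|\hat g\|^2$. With (11), this gives $\mathbb E\|\tilde g-\nabla f(x)\|^2\le(\|\nabla f(x)\|^2+\varepsilon)/4$. By smoothness,

$$\mathbb Ef(x^+)\le f(x)-\frac{\|\nabla f(x)\|^2-\mathbb E\|\tilde g-\nabla f(x)\|^2}{2L}\le f(x)-\frac{3\|\nabla f(x)\|^2-\varepsilon}{8L}.$$

Run $\lceil4\Lambda\rceil$ stages and output the point of a uniformly random stage. Telescoping gives $\mathbb E\|\nabla f\|^2\le2\varepsilon/3+\varepsilon/3=\varepsilon$. ∎
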